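# At Fixed Accuracy, the Largest Gap between Mistake-Bounded and KWIK Learning of Noisy Models Is Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Walsh, Subramanian, Littman and Diuk (2010) base apprenticeship learning on mistake-bounded predictors, which can be exponentially more efficient than the KWIK learners used for autonomous exploration. This paper determines how large that gap can be for noisy models. We assume a fixed number of outcomes, a constant lower bound on the probability of each possible outcome, adaptively chosen inputs, and unrestricted computation.

A lifetime bound of K mistakes at a fixed accuracy ε implies a KWIK bound of exp(exp(O(K))) at accuracy 5ε, and we construct classes that attain this gap. If the mistake bound is also polynomial in 1/ε, the gap falls to a single exponential, up to a polynomial factor. In one-step betting domains with unrestricted teachers, the same limits relate valid traces to autonomous sample complexity. For n-dimensional linear models with small ε and n ≥ ε⁻³, the optimal mistake bound is Θ(ε⁻⁴ log n).

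## 1. Introduction

A teacher spares a learner the need to check every possibility for itself. In model-based reinforcement learning, this saving has a precise form. An autonomous agent typically relies on a KWIK learner, which must recognize every input on which it might be wrong (Li et al., 2008). The apprentice of Walsh et al. (2010) relies on a *mistake-bounded predictor* (MBP), which only has to be wrong rarely. Their combination lock shows that the difference can be exponential.

How much larger can it be? For deterministic models there is no limit. A single rewarding input hidden in an infinite set costs one mistake and infinitely many admissions of ignorance. That example depends on an observation that refutes a hypothesis outright, whereas MBP was introduced to accommodate noise. We study classes in which no observation is conclusive.

There are two answers. If a predictor is available at just one accuracy, the gap is at most doubly exponential. If its mistake bound grows polynomially as the accuracy is refined, as Walsh et al. require, the gap is at most exponential, up to a polynomial factor. Both statements allow a constant-factor loss in accuracy. Read backwards, they are lower bounds on the mistakes of any predictor for any noisy class.

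Both rates are attained. Our main construction needs O(log log N) mistakes or valid traces at a fixed accuracy, while an autonomous agent needs N/2 bad episodes. Linear models attain the single exponential. For them, the Õ(n³/ε⁴) regression bound used by Walsh et al. improves to O(ε⁻⁴ log(2n/ε)) mistakes, which is optimal in high dimension.

## 2. Terminology

This section defines the model classes, the two supervised frameworks, and a family of domains that links them to apprenticeship learning. Computation is unrestricted throughout.

### 2.1. Noisy Model Classes

Let X be a set of inputs and Y a set of q outcomes. A hypothesis f assigns a distribution f(x) on Y to each input x. A *label* for x is a fresh sample from f(x). Predictions are vectors in [0,1]^Y, and ‖·‖ is the maximum norm. Accuracy parameters lie in (0,1).

**Definition 1.** *A class F is **η-noisy** if, for each x, all the distributions f(x), f ∈ F, have the same support and give each outcome in it probability at least η.*

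### 2.2. Frameworks for Learning Models

An adversary who knows the target f ∈ F chooses inputs one at a time, having seen all earlier labels and the learner's state. The learner's response is a function of its state and the input. Its state updates may be randomized.

A *predictor* outputs a vector v and then sees the label. It makes an ε-*mistake* if ‖v − f(x)‖ > ε. Let **K(ε,δ)** be the least bound on lifetime ε-mistakes that some predictor meets with probability at least 1 − δ, for every target and adversary.

A *KWIK learner* may instead output ⊥, and it sees the label only in that case. Let **W(ε,δ)** be the least bound such that some KWIK learner, with probability at least 1 − δ, makes no ε-mistake and outputs ⊥ at most that many times.

We omit δ when it equals 1/3.

### 2.3. Apprenticeship Learning in Betting Domains

The *betting domain* of F has one-step episodes. A start state (x,o,θ,t) consists of an input, an outcome, a price θ ∈ [0,1], and an integer tag that the dynamics ignore. There are two actions:

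- *Decline* pays θ.
- *Bet* reveals a label for x and pays 1 if that label is o, and 0 otherwise.

Start states are chosen adaptively, and agents may use private randomness.

We follow the protocol of Walsh et al. (2010). The teacher has an arbitrary fixed deterministic policy. After each episode it may send a trace, which is a fresh execution of its policy from the same start state. The trace is *valid* if the teacher's action is worth more than ε above the agent's. The teacher is allowed to send invalid traces.

Let **B(ε,δ)** be the least lifetime bound on valid traces that an agent can guarantee with probability 1 − δ. Let **U(ε,δ)** be the corresponding bound for an agent with no teacher, counting episodes in which its action is more than ε below optimal.

**Proposition 1.** *For every class F:*

1. *U(ε,δ) ≤ W(ε,δ);*
2. *B(ε,δ) ≤ K(ε,δ);*
3. *K(2ε,2δ) ≤ 16q·B(ε,δ) + 64q·ln(1/δ).*

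*Proof.* (1) On ⊥, bet and give the label to the KWIK learner. On a prediction v, bet exactly when v_o > θ. An accurate prediction loses at most ε.

(2) Bet exactly when the predictor's current output satisfies v_o > θ. If the episode or its trace contains a bet, update the predictor with the first such label. A valid trace means that the two actions differ, so an update occurs. It also means that |v_o − f(x)_o| > ε, so the update is a mistake.

(3) We turn an agent with bound B = B(ε,δ) into a predictor by simulating one episode per round. Let J = ⌈1/ε⌉. Given the simulated history, say that the agent *favors* its more probable action at a start state, breaking ties in a fixed way.

On input x in round t, let v_o be the least θ ∈ {0, 1/J, …, 1} such that the agent favors declining at (x,o,θ,t). Put v_o = 1 if there is none. Predict v. Then choose o uniformly, choose θ uniformly from v_o and max(v_o − 1/J, 0), and run that episode.

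The teacher's action at tag t is an independent fair coin, and it sends a trace exactly when the agent acts differently. At most one bet is played, so the round's label suffices for the simulation. Each setting of the teacher's coins gives a legal teacher. Hence there are at most B valid traces with probability at least 1 − δ.

Suppose v is a 2ε-mistake in coordinate o. If f(x)_o > v_o + 2ε, declining is favored at price v_o and loses more than ε. If f(x)_o < v_o − 2ε, betting is favored at price v_o − 1/J and loses more than ε. Thus each mistake produces a valid trace with conditional probability at least (1/(2q))·(1/2)·(1/2) = 1/(8q).

By the Chernoff bound, the probability that ⌈16qB + 64q ln(1/δ)⌉ mistakes occur and produce at most B valid traces is at most δ. □

## 3. Efficiency Results

We now bound the cost of KWIK learning by the cost of prediction.

**Theorem 1.** *Let F be η-noisy with K(ε) finite, and put*

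$$m=\left\lceil (3/\eta)^{2K(\epsilon)+2}\right\rceil,\qquad \tau=\epsilon\eta/m .$$

*Then, for every δ,*

$$\text{(a)}\quad W(5\epsilon,\delta)\le (3/\tau)^{qm}\,\bigl(2K(\epsilon,\delta)+1\bigr),$$

$$\text{(b)}\quad W(3\epsilon,\delta)\le m\,\bigl(2K(\tau/2,\delta)+1\bigr).$$

For fixed q, η and ε, part (a) reads W(5ε) ≤ exp(exp(O(K(ε)+1))). Suppose also that K(α) ≤ (ν/α)^c for every α, where ν ≥ 1 measures the complexity of the class and c is a constant. Then part (b) reads W(3ε) ≤ (ν/ε)^c·exp(O(K(ε)+1)).

Both parts rest on one combinatorial object.

**Definition 2.** *A **(β,Δ)-ladder** of length M consists of a center f ∈ F and rungs (x₁,g₁), …, (x_M,g_M) in X × F such that*

$$\|g_i(x_i)-f(x_i)\|>\Delta,\qquad \|g_i(x_j)-f(x_j)\|\le\beta\quad\text{for all } j<i .$$

**Lemma 1.** *Under the hypotheses of Theorem 1, there is no (τ,3ε)-ladder of length m.*

**Lemma 2.** *If there is no (2α,Δ)-ladder of length M, then W(Δ,δ) ≤ M(2K(α,δ)+1).*

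*Proof of Theorem 1.* Part (b) follows from the two lemmas with α = τ/2.

For (a), divide [0,1]^q into Q = ⌈1/τ⌉^q cells of diameter at most τ. Suppose there is a (2ε,5ε)-ladder of length (Q+1)^m with center f. Repeat the following step m times. Set aside the first remaining rung (x,g), and among the later rungs keep those whose hypotheses, evaluated at x, lie in the most popular cell.

A list of at least (Q+1)^t rungs becomes one of at least (Q+1)^{t−1}. So some rung survives all m steps. Call its hypothesis f′.

Number the rungs set aside as (x_a,g_a). For a < b, the vectors g_b(x_a) and f′(x_a) share a cell. Also ‖f′(x_a) − f(x_a)‖ ≤ 2ε, so ‖g_a(x_a) − f′(x_a)‖ > 3ε. This is a (τ,3ε)-ladder of length m with center f′, contradicting Lemma 1. Now apply Lemma 2 with α = ε, noting that Q + 1 ≤ (3/τ)^q. □

*Proof of Lemma 1.* Suppose such a ladder exists. Write K = K(ε) and r = 2K + 1. Give a predictor with this bound r copies of x₁, then r copies of x₂, and so on. Call block j *deviant* if more than K of its predictions are farther than 2ε from f(x_j). Let E_i be the event that block i is the first deviant block. These events are disjoint.

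If the target is g_i and there are at most K mistakes, then E_i occurs. Indeed, accurate predictions in an earlier block are within ε + τ ≤ 2ε of f, and accurate predictions in block i are farther than 2ε. Hence P_{g_i}(E_i) ≥ 2/3.

Let L_i be the likelihood ratio of g_i to f on the first i blocks. Each support has at most 1/η outcomes. So a label in a block j < i contributes a factor of at most 1 + τ²/η² ≤ 1 + m⁻² to the second moment of L_i under f. A label in block i contributes at most 1/η. The second moment is therefore at most (3/η)^r, and Cauchy–Schwarz gives

$$4/9\le P_{g_i}(E_i)^2\le (3/\eta)^r\,P_f(E_i).$$

Summing over i gives m ≤ (9/4)(3/η)^r, contrary to the choice of m. □

> **Algorithm 1** KWIK learning from a predictor
>
> Take a predictor with bound L = K(α,δ). For each input x:
>
> 1. Let V be the set of g ∈ F with respect to which at most L of the recorded predictions are α-mistakes.
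> 2. If some vector is within Δ of g(x) for all g ∈ V, output it.
> 3. Otherwise output ⊥, record the predictor's output on x, and give it the label.

*Proof of Lemma 2.* Run Algorithm 1. With probability at least 1 − δ, the target f stays in V forever, so every output is accurate. Assume this event.

At the i-th ⊥, on input x_i, the vector f(x_i) fails the test in step 2. So some g_i in the current V satisfies ‖g_i(x_i) − f(x_i)‖ > Δ. Join i to each j < i with ‖g_i(x_j) − f(x_j)‖ > 2α. The prediction on such an x_j was a mistake with respect to f or g_i, so i has at most 2L earlier neighbors.

Greedy coloring therefore uses at most 2L + 1 colors. Each color class is a (2α,Δ)-ladder, so it has fewer than M members. □

Combining Theorem 1 at accuracy 2ε with Proposition 1 limits what a teacher can save.

**Corollary 1.** *Fix q, η and ε. In the betting domain of any η-noisy class, with B = B(ε,1/6),*

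$$U(10\epsilon)\le\exp(\exp(O(B+1))).$$

*If B(α,1/6) ≤ (ν/α)^c for every α, with ν ≥ 1 and c fixed, then also*

$$U(6\epsilon)\le(\nu/\epsilon)^c\exp(O(B+1)).$$

## 4. Example Domain Classes

We now show that both growth rates are attained.

### 4.1. A Doubly Exponential Gap

**Theorem 2.** *For every ε > 0 and all sufficiently large N, there is a (1/9)-noisy class with four outcomes for which*

$$B(\epsilon,1/6)\le K(\epsilon,1/6)=O(\log\log N),\qquad W(1/20)\ge U(1/20)\ge N/2 .$$

The inputs are arranged in N depths, one of which may be special. An adversary can conceal the special depth perfectly if each depth supplies only one label. To cause many mistakes, however, it must revisit depths. We arrange that, while concealment lasts, the number of depths visited r + 1 times is at most roughly the square root of the number visited r times.

**The class.** Fix an odd integer k ≥ max(31, 1/ε). Put

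$$\ell=\lceil\ln^2N\rceil,\qquad M=102\,\ell^4,\qquad R=1+\lceil\log_2\log_2N\rceil .$$

Choose tables c_i(j) ∈ [k] and b_i(j) ∈ {±1}, for indices i ∈ [N] and depths j ∈ [N]. A set I of indices *covers* depth j if all k values occur among c_i(j), i ∈ I. We require two properties.

- **(T1)** Every set of ℓ indices covers all but fewer than ℓ depths.
- **(T2)** For any distinct depths j₁, …, j_M and signs z₁, …, z_M, fewer than ℓ indices i satisfy Σ_h b_i(j_h)z_h ≥ M/(4k).

Uniformly random tables violate (T1) with probability at most (N²k·e^{−ℓ/k})^ℓ. By Hoeffding's inequality, they violate (T2) with probability at most (2N)^M N^ℓ exp(−ℓM/(32k²)). Both bounds tend to zero, so suitable tables exist.

A *pattern* is a vector ρ ∈ {±1}^k whose entries sum to +1 or −1. Write maj(ρ) for this sum. An input of depth j is a sequence x = (ρ₁, …, ρ_{j−1}) of patterns. Outcomes are pairs (y,z) ∈ {±1}².

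The class contains a hypothesis f₀ that is uniform everywhere, and a hypothesis f_{i,s} for each i ∈ [N] and s ∈ {±1}^N. An input of depth j is *honest* for f_{i,s} if ρ_a[c_i(a)] = s_a for every a < j. Under f_{i,s}, on an input of depth j, the bits y and z are independent, with

$$\mathbb E\,y=\frac{s_j}{k},\qquad 
\mathbb E\,z=\begin{cases}1/2 & \text{if } j=i,\\ 0 & \text{if } j\ne i \text{ and the input is honest},\\ b_i(j)/k & \text{otherwise.}\end{cases}$$

Every outcome has probability at least (1 − 1/k)/8 ≥ 1/9. Away from depth i, the uniform vector is within 1/k ≤ ε of the truth. At depth i, the vector with entries (1 + z/2)/4 is within 1/k of the truth.

Theorem 2 follows from Proposition 1 and the next two lemmas.

**Lemma 3.** *U(1/20) ≥ N/2.*

*Proof.* The adversary visits the depths in order. At depth j it repeatedly offers a bet on outcome (+1,+1) of (ρ₁, …, ρ_{j−1}) at price 5/16, until the agent bets or has declined N times. Let y_j be the first bit of the resulting label, which the adversary samples privately if there was no bet. Under f₀, it then draws ρ_j uniformly among patterns with maj(ρ_j) = y_j.

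Suppose an agent has a bound below N/2. Under f₀ each bet loses 1/16. So with probability at least 2/3, the agent passes more than N/2 depths without betting. Some fixed depth i is therefore passed without a bet with probability greater than 1/3.

Now take the target f_{i,s} with s uniform. Let the adversary draw ρ_j uniformly subject to both maj(ρ_j) = y_j and ρ_j[c_i(j)] = s_j. Every input is then honest.

In both experiments, given everything before the label at depth j < i:

- y_j is uniform;
- ρ_j[c_i(j)] equals y_j with probability (k+1)/(2k), whichever value y_j takes;
- ρ_j is uniform given these two bits;
- the z-bit is uniform and independent of the above.

The agent's view thus has the same law in both experiments until it bets at depth i. So for some s, with probability greater than 1/3, it declines N times at depth i. Each such episode loses at least (3/8)(1 − 1/k) − 5/16 > 1/20, a contradiction. □

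**Lemma 4.** *K(ε,1/6) = O(log log N).*

The predictor needs a test of whether an input could be honest for a given index. Let y_{j,r} be the y-bit of the r-th label received at depth j. If a set I covers depth j, its k *delegates* at j are its least members with each value of c_i(j).

Consider an input x = (ρ₁, …, ρ_{J−1}). Let n_r(J) be the number of depths j < J that have received at least r labels. Define S(x) as the set of indices i such that, for every set I of size ℓ and every r ≤ R,

$$\sum_j\Bigl(\frac1k-\rho_j[c_i(j)]\,y_{j,r}\Bigr)\le \ell\sqrt{n_r(J)}. \tag{1}$$

The sum runs over the depths j < J that have at least r labels and at which i is a delegate of I.

> **Algorithm 2** Predictor for the class of Theorem 2
>
> 1. *Admit* each of the first M depths to receive an R-th label, when it does so. Call these depths j₁, …, j_M. Let x_h and z_h be the input and z-bit of the round that admits j_h.
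> 2. When j_M is admitted, make one further batch of admissions:
>    - every depth i with Σ_h b_i(j_h)z_h ≥ M/(4k);
>    - every member of each set S(x_h) that has size less than ℓ at this time.
> 3. After admitting a depth, average its next R′ = ⌈128 ln(30Mℓ)⌉ z-bits. *Confirm* the depth if the average exceeds 1/4.
> 4. Predict the vector (1 + z/2)/4 at confirmed depths and the uniform vector elsewhere.

*Proof of Lemma 4.* By (T2), at most M + ℓ + Mℓ ≤ 3Mℓ depths are admitted. The z-bits have conditional mean 1/2 at the special depth and at most 1/8 elsewhere. By the Azuma–Hoeffding inequality, each test in step 3 errs with probability at most e^{−R′/128}. All completed tests are therefore correct with probability at least 9/10.

On this event there are no mistakes under f₀, and under f_{i,s} mistakes occur only at depth i. We show that, with probability 1 − o(1), depth i is admitted no later than its R-th label. That gives at most R + R′ = O(log log N) mistakes, with failure probability at most 1/6 for large N.

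*Three likely events.* In each sum below, whether a round contributes is determined before its label is drawn. We can thus apply Azuma–Hoeffding to the terms in order of arrival, with a union bound over the number n ≤ N of terms.

**(G1)** For all I, r and J, inequality (1) holds for the true index i when ρ_j[c_i(j)] is replaced by s_j. The terms 1/k − s_j y_{j,r} have conditional mean zero, and there are at most n_r(J) of them. The failure probability is at most N^{ℓ+3}e^{−ℓ²/2} = o(1).

**(G2)** For all r < R and all J, at least n_{r+1}(J)/4 − ℓ depths j < J have y_{j,r+1} ≠ y_{j,r}. Each new bit differs from its predecessor with conditional probability at least 1/3, and only n ≥ 4ℓ matters. The failure probability is at most N³e^{−ℓ/18} = o(1).

**(G3)** The sum Σ_h b_i(j_h)z_h is at least the sum of its conditional means minus M/(4k). The failure probability is at most e^{−M/(32k²)} = o(1).

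Assume all three events.

*The square-root recursion.* We claim that every input x of depth J with |S(x)| ≥ ℓ satisfies

$$n_R(J)\le 50\,\ell^4. \tag{2}$$

Take I ⊆ S(x) of size ℓ, and write n_r = n_r(J). At a covered depth, the terms of (1) for the k delegates add up to

$$\sum_{c=1}^k\Bigl(\frac1k-\rho_j[c]\,y_{j,r}\Bigr)=1-\operatorname{maj}(\rho_j)\,y_{j,r}.$$

This equals 2 if y_{j,r} ≠ maj(ρ_j), and 0 otherwise. Let e_r count the depths j < J with y_{j,r} ≠ maj(ρ_j). Summing (1) over the members of I and using (T1) gives

$$e_r\le \ell+\tfrac12\ell^2\sqrt{n_r}.$$

If two consecutive bits at a depth differ, one of them differs from maj(ρ_j). By (G2), for r < R,

$$n_{r+1}\le 4\ell+4(e_r+e_{r+1})\le 12\ell+4\ell^2\sqrt{n_r}.$$

For large N this implies n_{r+1} ≤ 5ℓ²√(n_r), which also holds trivially when n_r = 0. So u_r = n_r/(25ℓ⁴) satisfies u_{r+1} ≤ √(u_r) and u₁ ≤ N. Hence u_R ≤ 2, proving (2).

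*The true depth is admitted.* If depth i is among the first M depths to receive an R-th label, step 1 admits it in time. Otherwise, step 2 takes place before depth i can receive its R-th label, and every j_h differs from i. There are two cases.

If at least M/2 of the inputs x_h are dishonest, the conditional means in (G3) total at least M/(2k). The first rule of step 2 then admits i.

Otherwise, more than M/2 of them are honest. Let x be the deepest honest one, and let J be its depth. Then n_R(J) ≥ M/2 > 50ℓ⁴, so |S(x)| < ℓ by (2). Honesty and (G1) give i ∈ S(x). The second rule admits i. □

The gap here is measured against the number of mistakes or traces, rather than the description length of the model. By Theorem 1(b), this class must also be much harder to predict at some finer accuracy.

### 4.2. Linear Models

Let the inputs be the Euclidean unit ball of ℝⁿ. For each w in that ball, let the label be 1 with probability f_w(x) = 1/2 + ⟨w,x⟩/4, and 0 otherwise. This class is (1/4)-noisy.

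**Theorem 3.** *For linear models, K(ε,1/6) = O(ε⁻⁴ ln(2n/ε)) and W(1/20) ≥ U(1/20) ≥ n/2. If ε is below an absolute constant and n ≥ ε⁻³, then K(ε) and B(ε,1/6) are both Θ(ε⁻⁴ ln n).*

The polynomial hypothesis following Theorem 1 holds here with ν = O(log 2n) and c = 5. For fixed small ε, the KWIK bound is exponential in the mistake bound. So the exponential in Theorem 1(b) is necessary.

The upper bound uses a published result (Strehl & Littman, 2007; Walsh et al., 2009). Suppose the parameter and inputs lie in the unit ball of ℝⁿ, and labels in [−1,1] have conditional mean equal to their inner product. Then this mean can be KWIK learned with a bound polynomial in n and 1/ε, for any fixed failure probability.

We handle the ⊥ rounds of that learner with the following lemma.

**Lemma 5.** *Suppose P experts each announce a number in [0,1] before every binary label. There is a predictor for which the following holds with probability at least 1 − δ. If some expert is always within α of the label's conditional mean, then the predictor makes at most 8α⁻² ln(P²/δ) mistakes at accuracy 3α.*

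*Proof.* Start with weights ω_i = 1. Given advice a_i, define

$$\lambda_i(v)=\tfrac14\operatorname{sign}(a_i-v)\max(|a_i-v|-\alpha,\,0).$$

The continuous function Σ ω_i λ_i(v) is nonnegative at 0 and nonpositive at 1. Predict a zero v of it. On label y, multiply ω_i by 1 + λ_i(y − v), where λ_i = λ_i(v). The weights stay positive and their sum stays equal to P.

Let p be the conditional mean of y. If |a_i − p| ≤ α, then λ_i(p − v) ≥ 4λ_i². Since 1/(1+u) ≤ 1 − u + 2u² for |u| ≤ 1/2,

$$\mathbb E\,\frac1{1+\lambda_i\cdot(y-v)}\le 1-2\lambda_i^2\le e^{-2\lambda_i^2}.$$

Thus exp(2Σ_t λ_{i,t}²)/ω_i is a nonnegative supermartingale when stopped just before expert i is first inaccurate. By Ville's inequality and a union bound, all these processes stay below P/δ with probability at least 1 − δ.

An expert that is always accurate then has 2Σ_t λ_{i,t}² ≤ ln(P²/δ). Each 3α-mistake has |λ_{i,t}| > α/4, which gives the bound. □

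*Proof of Theorem 3.* **Upper bound.** Run the KWIK learner with failure probability 1/12, and let T = poly(n/ε) be its bound. Use its predictions when it makes them. On its first T outputs of ⊥, use Lemma 5 with α = ε/3, δ = 1/12 and the following experts.

An expert keeps a vector u, initially zero, and normally announces 1/2 + ⟨u,x⟩/4, clipped to [0,1]. It is specified by at most D = ⌊1/(16α²)⌋ *corrections*. Each correction consists of one of the T rounds, a multiple of α in [0,1], and a sign σ. In that round, the expert announces the given multiple and adds 4ασx to u. There are at most (1 + 4T/α)^D experts.

Consider making a correction exactly when |⟨w − u,x⟩| > 4α, using the sign of this inner product and the multiple nearest to f_w(x). Each correction lowers ‖w − u‖₂² by at least 16α², so there are at most D. Some expert is therefore always within α, and Lemma 5 gives the claimed bound.

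**Lower bound.** Let ε ≤ 1/10 and n ≥ ε⁻³. Put d = ⌊1/(100ε²)⌋ and b = ⌊n/d⌋, so that b ≥ 3n^{1/3}. Take d disjoint blocks of b coordinates. Consider the b^d vectors w that equal 10ε at one coordinate of each block and zero elsewhere. On basis vectors, f_w takes the values 1/2 and 1/2 + 5ε/2.

With K = K(ε), present each basis vector 2K + 1 times. Round each predicted probability of label 1 to the nearer of these two values. Let Z_w count the rounded predictions that differ from f_w. The events E_w = {Z_w ≤ K} are disjoint, and P_w(E_w) ≥ 2/3.

Let Q be the law under which each label is drawn according to the rounded prediction, and let L_w = dP_w/dQ. A round's likelihood ratio is 1 unless the round counts toward Z_w. In that case its second moment is at most 1 + (16/3)(5ε/2)² ≤ 1 + 34ε². So L_w²(1 + 34ε²)^{−Z_w}, computed round by round, is a Q-supermartingale. By Cauchy–Schwarz,

$$4/9\le P_w(E_w)^2\le Q(E_w)\,e^{34\epsilon^2K}.$$

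Summing over w gives 34ε²K ≥ d ln b − ln(9/4) ≥ (d/3) ln n. Hence K = Ω(ε⁻⁴ ln n). Proposition 1 transfers both bounds to B when ε is small enough.

**Autonomous bound.** For each basis vector e_j in turn, offer a bet on label 1 at price 5/8, until the agent bets or declines n times. Suppose the agent has a bound below n/2. Under w = 0, it passes some e_i without betting with probability greater than 1/3. It does so with the same probability under w = e_i, where this costs n bad episodes, a contradiction. □

## 5. Related Work and Conclusions

The closest work is that of Walsh et al. (2010), who introduced MBP and the trace protocol and showed that KWIK learners yield predictors. Theorem 1 is a converse for noisy classes. Exponential separations between mistake bounds and KWIK bounds go back to Li et al. (2008), and Sayedi et al. (2010) study the trade-off between the two without noise. We know of no earlier general bound on noisy KWIK learning in terms of lifetime mistakes, nor of a noisy class with a doubly exponential gap.

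Ben-David et al. (2009) give horizon-free mistake bounds for finite binary classes with label noise. Wu et al. (2023) extend these to general noise kernels and prove lower bounds for particular classes. Their bounds for infinite classes grow with the horizon. Joshi et al. (2025) and Pour et al. (2026) study learning from demonstrations that do not tell the learner whether it erred, without noisy reward observations.

Several of our tools have precedents. Ladders are a maximum-norm, fixed-center variant of eluder sequences (Russo & Van Roy, 2013), and Li et al. (2022) apply Ramsey arguments to such sequences. Experts indexed by correction times come from Ben-David et al. (2009) and, for real values, Rakhlin et al. (2015). Lemma 5 is an instance of defensive forecasting (Vovk et al., 2005). Charging information only to costly rounds, as in the linear lower bound, parallels capacity per unit cost (Verdú, 1990).

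We have shown that, for noisy classes, the exponential advantage identified by Walsh et al. is the largest available up to polynomial factors when mistake bounds are polynomial in 1/ε. At a single accuracy, the largest advantage is doubly exponential. Our statements about traces concern betting domains. The lower bounds on traces use teachers that may send invalid ones, as the protocol allows. We do not claim them for teachers that send only valid traces, since the arrival of such a trace is itself a noise-free signal.
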